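# Nested Partially Collapsed Gibbs Samplers: Construction and Optimality

Claude

*Autonomous unpublished manuscript*

A partially collapsed Gibbs (PCG) sampler is built from conditional distributions of marginal distributions of its target. Its validity depends on these conditionals fitting together in a suitable order, and the conditionals that happen to be tractable need not fit together at all. We determine the cost of sampling from an arbitrary list of such conditionals. Each list has a combinatorial *height* $h$. If the ordinary Gibbs sampler needs order $T$ draws in the worst case, given its relaxation time, its initialization, and the required accuracy, then the list needs order $T^h$ draws. PCG samplers nested $h$ deep achieve this cost, and no algorithm that accesses the target through the same draws does better, however it adapts, randomizes, or reuses earlier values. Every height occurs, and when the height is infinite no algorithm is accurate.

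## 1 Introduction

The *PCG sampler* of van Dyk and Park (2008) replaces some of the full conditional distributions of a Gibbs sampler with *reduced* conditionals, which omit some components altogether. The omitted components can lose their correct dependence on those just drawn, so the steps must be ordered with care. Van Dyk and Park start with a Gibbs sampler and ask which reductions preserve its stationary distribution. We start with whichever conditionals can be sampled, a list we call the *menu*, and ask for the best way to use them.

Earlier work has concentrated on validity and on the convergence of particular chains. Kuo and Wang (2018) study the permissible updating orders for non-full conditionals. Van Dyk and Jiao (2015) approximately repair an improper sampler by iterating an inner update, and Plummer (2015) meets a related difficulty with cut distributions. Mak and Hobert (2026), extending Chlebicka *et al.* (2025), show that every cycle of blocked or collapsed Gibbs steps inherits a spectral gap from the ordinary Gibbs sampler. These results do not say whether the expense of inner iterations can be avoided, or whether a different kind of algorithm could make better use of the same conditionals. Lower bounds over all algorithms are known in other settings, such as access to a log density and its gradient (Chewi *et al.*, 2023). We know of none for a general menu.

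We give matching upper and lower bounds for every menu. The optimal number of draws has order
$$\{\tau\log(\kappa/\varepsilon)\}^h,$$
where $\tau$ bounds the relaxation time of the ordinary Gibbs sampler, with or without components held fixed, $\kappa$ measures the quality of the initial distribution, and $\varepsilon$ is the total variation error. The height $h$ is computed from the menu alone by a simple graph algorithm. Thus a menu either supports a sampler whose worst-case cost is within a constant of that of the ordinary Gibbs sampler, or forces every algorithm to pay at least its square. The constants depend on the number of components but not on their dimensions.

The lower bound is the main work. We show that an algorithm that makes too few draws must, in the recent ancestry of its output, rely on an initial value or on values that do not belong together. We then construct a target that detects such an event and remembers it for as long as the relaxation time allows.

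## 2 Motivating Examples

Consider a target $\pi(X_1,X_2,X_3,X_4)$ and the following sampler.

**Step 1:** Draw $X_3$ from $\pi(X_3|X_1,X_4)$, (Sampler 2.1)

**Step 2:** Draw $X_2$ from $\pi(X_2|X_1,X_3)$,

**Step 3:** Draw $X_1$ from $\pi(X_1|X_2,X_3)$, and

**Step 4:** Draw $X_4$ from $\pi(X_4|X_1,X_2,X_3)$.

Each step conditions only on components that appear in the preceding step, cyclically. This is therefore a proper PCG sampler. Its cost turns out to be of order $T=\tau\log(\kappa/\varepsilon)$.

Now suppose that $\pi(X_3|X_4)$ is available in place of Step 1. After this draw only the pair $(X_3,X_4)$ is sure to have the right distribution, and each of the other steps conditions on something more. An inner loop offers a remedy.

**Step 1:** Draw $X_3$ from $\pi(X_3|X_4)$, (Sampler 2.2)

**Step 2:** Alternate $n$ times between $\pi(X_2|X_1,X_3)$ and $\pi(X_1|X_2,X_3)$, and

**Step 3:** Draw $X_4$ from $\pi(X_4|X_1,X_2,X_3)$.

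Step 2 approximates a draw from $\pi(X_1,X_2|X_3)$. With order $T$ iterations in each loop, the cost is of order $T^2$. One might try to save work by shortening the early inner loops, starting each where the last one ended, or combining values from parallel chains. Theorem 1 shows that no such strategy improves the worst-case order.

Finally, suppose that the first conditional is reduced further, to $\pi(X_3)$. One pass through Sampler 2.2 then suffices. Successive reductions of a single step thus change the optimal cost from $T$ to $T^2$ and back to $T$.

## 3 Basic Tools

Let $V=\{1,\dots,d\}$, $d\ge2$, index the components. A menu is a list of distinct *items* $(A_i|B_i)$, where $A_i$ and $B_i$ are disjoint subsets of $V$ and $A_i\ne\emptyset$. Item $i$ provides draws from $\pi(X_{A_i}|X_{B_i})$, and its *scope* is $S_i=A_i\cup B_i$. We shrink the conditioning sets in rounds $k=0,1,\dots$, starting from $B_i^0=B_i$ and keeping the scopes fixed.

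**3.1 Chaining.** Write $U\Rightarrow_k U'$ if $U$ can be turned into $U'$ by a sequence of moves of two kinds: passing to a subset, and passing from some $B_i^k$ to $S_i$. In round zero, these moves convert an exact draw of $X_U$ into an exact draw of $X_{U'}$.

We also form a directed graph on the items, with $i\to j$ in round $k$ when $B_j^k\subset S_i$. A closed walk in this graph is a PCG sampler composed of round-$k$ conditionals.

**3.2 Freezing.** Call $U$ and $U'$ *$k$-equivalent* if $U\Rightarrow_kU'\Rightarrow_kU$. The *core* $D_k(U)$ is the intersection of all sets $k$-equivalent to $U$. We define
$$B_i^{k+1}=D_k(B_i^k)=\bigcap_j B_j^k,\tag{1}$$
where $j$ ranges over the strongly connected component of $i$ in round $k$. The second equality holds because these $B_j^k$ are equivalent to $B_i^k$, and every equivalent set contains one of them. The set in (1) consists of the components that stay frozen while a PCG sampler cycles through these items.

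Since $B_i^{k+1}\subset B_i^k$, the relation $\Rightarrow_k$ grows with $k$. An equivalence class with more than one member contains some $B_i^k$ and $S_i$. Hence
$$D_k(U)\Rightarrow_{k+1}U\quad\text{for every }U.\tag{2}$$

The *height* of the menu is
$$h=\min\{k:\emptyset\Rightarrow_kV\},$$
with $h=\infty$ if there is no such $k$. The conditioning sets only shrink, so (1) computes $h$ in time polynomial in the size of the menu.

For the menu of Sampler 2.2, the conditioning sets $\{4\},\{1,3\},\{2,3\},\{1,2,3\}$ become $\{4\},\{3\},\{3\},\{3\}$ in round one and empty in round two. Thus $h=2$. The other two menus of Section 2 have height one, as does the menu of full conditionals.

To obtain larger heights, take a menu of height $h\ge1$ whose conditioning sets all first become empty in round $h$, such as that of the two-step Gibbs sampler. Introduce components $y$ and $z$, add $z$ to every conditioning set, and append $(y|V\cup\{z\})$ and $(z|y)$. Before round $h$, the last item points only to itself, the other new item is grouped with the old items of scope $V$, and the old items evolve as before with $z$ frozen. In round $h$ the graph is strongly connected and the conditioning sets are $\{z\}$ and $\{y\}$. The new menu therefore has the same property with $h+1$ in place of $h$.

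**3.3 Nesting.** Fix a loop length $n$. We define procedures $Q_i^k$ that extend a value of $X_{B_i^k}$ to a value of $X_{S_i}$. The procedure $Q_i^0$ is one draw from item $i$. For $Q_i^{k+1}$, choose a shortest closed walk $i=i_0\to i_1\to\dots\to i_g=i$, $g\ge1$, through the whole strongly connected component of $i$ in round $k$.

**Step 1:** Initialize the components in $S_i\setminus B_i^{k+1}$, and (Sampler 3.1)

**Step 2:** Apply $Q_{i_1}^k,\dots,Q_{i_g}^k$ in turn, $n$ times over, and return $X_{S_i}$.

If $h<\infty$, the round-$h$ graph has a path from an item with empty conditioning set to an item with scope $V$. The *nested PCG sampler* applies the procedures $Q_i^h$ along a shortest such path.

## 4 Optimality Theory

Suppose that the components are initialized independently from fixed nonatomic distributions on standard Borel spaces. After transforming each component, we may take these distributions to be uniform on $[0,1)$. A target is a positive density $\pi$ on $[0,1)^d$. We write $\pi_D$ for its marginal densities, $\|\cdot\|$ for the norm of $L^2(\pi)$, and $P_Df=\mathrm E_\pi(f|X_D)$.

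Let $\mathcal P(\tau,\kappa)$ be the class of targets such that, for all $D\subset V$ and $f\in L^2(\pi)$,
$$\|f-P_Df\|^2\le\tau\sum_{v\notin D}\|f-P_{V\setminus\{v\}}f\|^2\tag{3}$$
and
$$\int\frac{\pi_D(x_D)^2}{\pi(x)}\,dx\le\kappa.\tag{4}$$
Condition (3) bounds the relaxation time of the ordinary random-scan Gibbs sampler with $X_D$ held fixed by $\tau$ sweeps. Condition (4) is the usual chi-square bound on its initial distribution, averaged over $X_D$. The uniform target belongs to $\mathcal P(1,1)$.

An *algorithm* repeatedly chooses an item $(A|B)$ and any point $x_B$, and receives a fresh draw from $\pi(X_A|x_B)$. It has no other access to $\pi$, but may use unlimited memory, randomization, and computation. It is *$\varepsilon$-accurate* if, for every $\pi\in\mathcal P(\tau,\kappa)$, it halts almost surely with an output whose law is within $\varepsilon$ of $\pi$ in total variation.

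Throughout, $c$, $C$, and the constants in $O(\cdot)$ are positive, depend only on $d$, and may change between occurrences.

**Theorem 1** *There are constants $c,C$ with the following property. Let $\tau\ge C$, $\kappa\ge\tau^C$, and $0<\varepsilon\le c$, and put $T=\tau\log(\kappa/\varepsilon)$. Consider any menu, and let $h$ be its height.*

*(a) If $h<\infty$, the nested PCG sampler with a suitable $n$ of order $T$ is $\varepsilon$-accurate and makes at most $CT^h$ draws.*

*(b) If $h<\infty$, every $\varepsilon$-accurate algorithm makes at least $cT^h$ draws, with probability at least $1/2$, on some target in $\mathcal P(\tau,\kappa)$.*

*(c) If $h=\infty$, no algorithm is $\varepsilon$-accurate.*

We prove (a) in Section 4.1. Parts (b) and (c) rest on Theorems 2 and 3, which concern algorithms that never inspect their draws. Section 4.4 removes that restriction.

**4.1 Convergence of the Nested Sampler.** The contraction estimate below is a standard argument for products of projections; see Badea *et al.* (2011).

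**Proof of Theorem 1(a):** Take the total variation error of $Q_i^k$, average it over an input distributed under $\pi$, and let $e_k$ be the largest such average over $i$. Then $e_0=0$.

Consider Sampler 3.1 with $D=B_i^{k+1}$ and $X_D\sim\pi_D$, and first replace the procedures $Q_j^k$ by exact conditional draws. The initial law has density $\pi_D/\pi_{S_i}=P_{S_i}(\pi_D/\pi)$ relative to $\pi_{S_i}$. This function has norm at most $\sqrt\kappa$ by (4), and its image under $P_D$ is 1. An exact step with item $j$ replaces the current relative density by its image under $P_{B_j^k}$.

Let $f$ satisfy $P_Df=0$, and let $f=f_0,f_1,\dots,f_g$ be its successive projections during one cycle. Put
$$\Delta=\|f\|^2-\|f_g\|^2=\sum_{t=1}^g\|f_{t-1}-f_t\|^2.$$
By (1), for each $v\notin D$ some $f_t$ does not depend on $x_v$. Hence
$$\|f-P_{V\setminus\{v\}}f\|^2\le\|f-f_t\|^2\le g\Delta,$$
and (3) gives $\Delta\ge\|f\|^2/(dg\tau)$. Since $g\le C$, the exact loop has error at most $\sqrt\kappa\,\alpha$, where $\alpha=e^{-cn/\tau}$.

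Now restore the procedures $Q_j^k$ one at a time, starting with the last. The input of the step being changed has relative density of norm at most $\sqrt\kappa$. By the Cauchy–Schwarz inequality, each change costs at most $\sqrt{\kappa e_k}$. Therefore
$$e_{k+1}\le\sqrt\kappa\,\alpha+Cn\sqrt{\kappa e_k},$$
and by induction $e_k\le Cn^2\kappa\,\alpha^{2^{1-k}}$.

The final path has at most $C$ items, so the nested sampler has error at most $Ce_h$. We have $h\le C$ and $T\le(\kappa/\varepsilon)^2$. The error is therefore at most $\varepsilon$ when $n$ is a sufficiently large constant multiple of $T$. The number of draws is at most $Cn^h$. ■

**4.2 Schedules and Faults.** A *schedule* is a finite sequence of *calls* that produce symbolic *values*, each labelled by a component. There are two kinds of call. A *start* has no inputs and produces one value. A *draw* uses an item $(A|B)$ of the menu, takes as inputs one earlier value for each label in $B$, and produces one value for each label in $A$. The schedule designates one value of each label as its *output*. Values may be stored and reused in any way.

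Two values are *matched* if the same call produced them, or if one is an input of the call that produced the other. A *fault* is either a start or a draw with two unmatched inputs.

A *lineage* of length $L$ is a sequence of values $u_1,\dots,u_L$ in which $u_1$ belongs to the output and each $u_{i+1}$ is an input of the call that produced $u_i$. The *margin* of the schedule is zero if the output contains two unmatched values. Otherwise it is the length of the shortest lineage whose last value was produced by a fault, or infinity if there is none.

**Theorem 2** *Suppose that the margin of a schedule exceeds an integer $L\ge1$. If $h<\infty$, the schedule contains at least $cL^h$ draws. If $h=\infty$, then $L<2^d$.*

**Proof:** We trace the schedule backward, keeping positive integer marks on some values. An unmarked value counts as having mark zero. Initially the output values have mark $L$.

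In one *step*, take the latest call that produced a marked value. Let $r$, the *rank* of the step, be the largest mark on a value it produced. Erase the marks on the values it produced, and raise to $r-1$ the mark of any of its inputs whose mark is smaller. Continue until no marks remain. No call is used twice.

A value with mark $y\ge1$ ends a lineage of length at most $L+1-y$. The call used in a step is therefore not a fault, and so is a draw with some item $(A|B)$. The marked values also remain pairwise matched. Indeed, if they are matched before a step, then those not produced by its call are older and must be inputs of the call. After the step every marked value is thus an input of a draw that is not a fault.

Let $Y_j$ be the set of labels of the values with mark at least $j$. Then $Y_1\supset\dots\supset Y_L$, and all these sets begin as $V$ and end as $\emptyset$. We have shown that a step requires $Y_1\subset A\cup B$ and acts by
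$$Y_j\mapsto B\quad(j<r),\qquad Y_r\mapsto Y_r\setminus A,\qquad Y_j\mapsto Y_j\quad(j>r).\tag{5}$$
In particular, a label can leave $Y_j$ only if it lies in $A$ and $r\ge j$.

Call the state *$(\ell,U)$-flat* if $Y_1=\dots=Y_\ell=U$. We prove the following claim by induction on $k$, with constants $c_k>0$ depending on $d$ and $k$.

*Claim. If $U'\not\Rightarrow_kU$, then passing from an $(\ell,U)$-flat state to an $(\ell,U')$-flat state takes at least $c_k\ell^{k+1}$ steps.*

Call a set $W$ *good* if $U'\Rightarrow_kW$, and *bad* otherwise. Subsets of good sets are good, so the bad sets among $Y_1,\dots,Y_\ell$ are the first $N$ of them for some $N$. This number goes from $\ell$ to zero. While $N\ge1$, each step has a bad conditioning set, because $B\Rightarrow_kY_1$. By (5), $N$ can then decrease only by one, and only in a step of rank $N$.

For $1\le j\le\ell$, let $s_j$ be the first step after which $N<j$, and let $W_j$ be its conditioning set. Just after $s_j$, the set $Y_j$ is good, while $Y_1=\dots=Y_{j-1}=W_j$ and $W_j$ is bad. Since $s_\ell<\dots<s_1$, there are at least $\ell$ steps. This proves the claim for $k=0$. It also proves it for bounded $\ell$ and any $k$.

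Now let $k\ge1$ and $\ell'=\lfloor\ell/2\rfloor$. Suppose that $i>j>\ell'$ and $W_i=W_j=W$. By (2), the core $D=D_{k-1}(W)$ is bad. The set $Y_j$ contains $D$ just after $s_i$. Just after $s_j$ it is good, and so does not contain $D$. Some intervening step, with item $(A'|B')$ and rank at least $j$, therefore has $A'\cap D\ne\emptyset$.

The state passes in this way from $(\ell',W)$-flat to $(\ell',B')$-flat and back to $(\ell',W)$-flat. Since $B'$ does not contain $D$, it is not $(k-1)$-equivalent to $W$. The induction hypothesis applies to at least one of the two passages, and gives $s_j-s_i\ge c_{k-1}(\ell')^k$.

Every block of $2^d+1$ consecutive indices above $\ell'$ contains such a pair $i,j$, and disjoint blocks give disjoint intervals of steps. The number of steps is thus at least
$$\left\lfloor\frac{\ell-\ell'}{2^d+1}\right\rfloor c_{k-1}(\ell')^k,$$
which proves the claim.

For $1\le h<\infty$, apply the claim with $U=V$, $U'=\emptyset$, $\ell=L$, and $k=h-1$. For $h=0$, it suffices that there is at least one step.

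Finally, suppose that $L\ge2^d$, and take $k$ so large that the rounds have stabilized. Then (2) reads $D_k(U)\Rightarrow_kU$. Follow a single set $Y_j$, beginning with $j=L$. Lower $j$ by one whenever a step has rank $j$ and its set $A$ meets $D_k(Y_j)$.

Let $Y$ and $Y'$ be the followed sets before and after a step. By (5), $Y'$ either equals $B$ or contains $D_k(Y)$, so $Y'\Rightarrow_kY$. When $j$ is lowered, $Y'=B$ does not contain $D_k(Y)$, so the equivalence class changes. Classes cannot recur, and there are at most $2^d$ of them, so $j$ stays positive. The followed set goes from $V$ to $\emptyset$, whence $\emptyset\Rightarrow_kV$ and $h<\infty$. ■

**4.3 A Target That Remembers Faults.** We next construct a distribution $p$ on a finite product space. Fix integers $m\ge C$, $H\ge12(d+1)$, and $q$ with $8d\le q\le8^H$, and a number $0<\delta\le m^{-2}$. Each component has a *type* $\theta_v=(\xi_v,\zeta_v)$, consisting of a *level* $\xi_v\in\{0,\dots,H\}$ and a *color* $\zeta_v\in\{1,\dots,q\}$. For nonempty $J\subset V$, we call $\theta_J$ *regular* if its colors are distinct, and say that it *clashes* otherwise.

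Unmatched values will have an appreciable chance of clashing, and a clash will send the next draw to level $H$. The level then needs about $mH$ generations to descend. Frozen components at much lower levels must not hasten this descent, so we let only the two highest adjacent levels interact.

For regular $\theta_J$, let $K$ be its largest level, and let $a$ and $b$ be the numbers of its components at levels $K$ and $K-1$. Put
$$\beta(j)=\frac{\delta}{(j+1)^2},\qquad\rho(a,0)=1,\qquad\rho(a,b)=\frac{(a-1)!\,(b-1)!}{m\,(a+b-1)!}\quad(b\ge1).$$
The weights $\rho$ are adapted from a Pólya urn, and satisfy $c/m\le\rho\le1$. Define
$$w(\theta_J)=\begin{cases}\displaystyle\frac{8^{-K}\rho(a,b)}{q(q-1)\cdots(q-|J|+1)}\prod_{v\in J:\,\xi_v\le K-2}\beta(\xi_v)&\text{if }\theta_J\text{ is regular},\\[3ex]\displaystyle\delta\,8^{-H}q^{1-|J|}\prod_{v\in J:\,\xi_v<H}\beta(\xi_v)&\text{if }\theta_J\text{ clashes},\end{cases}\tag{6}$$
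and let $p(\theta_V)\propto w(\theta_V)$. By symmetry, each color $\zeta_v$ is marginally uniform.

**Lemma 1** *For nonempty $J$, we have $cw(\theta_J)\le p(\theta_J)\le Cw(\theta_J)$. For $v\notin J$, the law $p(\theta_v|\theta_J)$ has the following properties.*

*(a) If $\theta_J$ is regular, then level $K$ has probability at least $(1-C/m)\,a/(a+b)$, and the levels below $K-1$ have total probability at most $C\delta$. Together with any given color absent from $\theta_J$, level $K$ has probability at least $c/q$. Together with such a color, level $K-1\ge0$ has probability at least $c/q$ if $b\ge1$, and at least $c/(mq)$ if $b=0$.*

*(b) If $\theta_J$ clashes, then the levels below $H$ have total probability at most $C\delta$, and each type of level $H$ has probability at least $c/q$.*

*(c) Every color has probability at most $1/(2d)$.*

**Proof:** Consider the ratio $w(\theta_J,\theta_v)/w(\theta_J)$. For regular $\theta_J$, the absent colors contribute equally, and their combined contributions are as follows.

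| Level $\xi_v$ | Contribution |
|---|---|
| $K$ | $a/(a+b)$ |
| $K-1$ | $b/(a+b)$ if $b\ge1$, and $1/(ma)$ if $b=0$ |
| all levels below $K-1$ | at most $2\delta$ |
| $K+1$ | at most $\delta^b\rho(1,a)/\rho(a,b)=O(1/m)$ |
| all levels above $K+1$ | at most $\delta^{a+b}/\rho(a,b)=O(1/m)$ |

The colors present in $\theta_J$ contribute at most $C\delta^{1+b}/\rho(a,b)=O(\delta)$ in all.

If $\theta_J$ clashes, the ratio is $1/q$ for each type of level $H$, and $\beta(j)/q$ for each type of level $j<H$.

In both cases the ratios sum to $1+O(1/m)$. Summing out the components one at a time gives $p(\theta_J)=\{1+O(1/m)\}w(\theta_J)/Z$, where $Z=\sum_{j=0}^H8^{-j}$. Hence $p(\theta_v|\theta_J)$ equals the ratio times $1+O(1/m)$, and all the assertions follow. ■

**Lemma 2** *The distribution $p$ satisfies (3) with $Cm$ in place of $\tau$.*

**Proof:** Fix $\theta_D$, and let $\mu$ be the conditional law of the $s$ free components. Put $\mathcal E=\sum_{v\notin D}\mathrm E_\mu\mathrm{Var}(f|\theta_{V\setminus\{v\}})$. We must show that $\mathrm{Var}_\mu f\le Cm\mathcal E$. If $s\le1$, or if $\theta_D$ clashes, then $\mu$ is a product measure and $\mathrm{Var}_\mu f\le\mathcal E$.

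Otherwise let $K_0$ be the largest level in $\theta_D$, with $K_0=0$ if $D$ is empty. For $K_0\le K\le H$, let $\Omega_K$ be the set of regular configurations that extend $\theta_D$ and have all free levels equal to $K$. These sets have a common size of at least $cq^s$, and $\mu$ is constant on each. Write $\mu_K=\mu(\Omega_K)$, and let $f_K$ be the mean of $f$ on $\Omega_K$.

Raising the free levels from $K$ to $K+1$ divides the factor $8^{-K}$ in (6) by 8 and retains all the factors $\beta$. It can increase $\rho$, by a factor of at most $Cm$, only if some fixed level equals $K-1$. In that case it also introduces a factor of at most $\delta$. Hence
$$\mu_{K+1}\le\mu_K/8.\tag{7}$$

Now run two systematic sweeps of the ordinary Gibbs sampler for $\mu$. We need two facts about their transition probabilities.

First, for each $\theta$ there is a level $K(\theta)$ such that each $y\in\Omega_{K(\theta)}$ is reached from $\theta$ with probability at least $cq^{-s}$. In the first sweep, let each update choose a color that is absent both from the other components and from $y$. Let it choose level $H$ if the other components clash, and their largest level otherwise. By Lemma 1, this sweep has probability at least $c$. The new colors never take part in a clash, so the sweep ends in a regular configuration whose levels depend on $\theta$ alone. In the second sweep, let each update choose its color in $y$ and the largest level of the other components. This has probability at least $cq^{-s}$, and gives all free components the same level $K(\theta)$.

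Second, each $y\in\Omega_K$ is reached from each $\theta\in\Omega_{K+1}$ with probability at least $cq^{-s}/m$. Choose the colors as before and level $K$ in every update. By Lemma 1(a), only the first update can cost a factor $1/m$.

Let $\theta\sim\mu$, and let $\theta'$ be the result of the two sweeps. The mean squared change of $f$ in one update is twice the corresponding term of $\mathcal E$, so $\mathrm E\{f(\theta)-f(\theta')\}^2\le C\mathcal E$. The two facts and Jensen's inequality give
$$\mathrm E_\mu\{f(\theta)-f_{K(\theta)}\}^2\le C\mathcal E,\qquad\sum_{j>K_0}\mu_j(f_j-f_{j-1})^2\le Cm\mathcal E.$$
Stationarity and the first fact also give $\mu\{K(\theta)=K\}\le C\mu_K$. Finally, the Cauchy–Schwarz inequality and (7) give
$$\sum_K\mu_K(f_K-f_{K_0})^2\le\sum_K\mu_K\sum_{j=K_0+1}^K2^{K-j+1}(f_j-f_{j-1})^2\le3\sum_{j>K_0}\mu_j(f_j-f_{j-1})^2.$$
Together these bounds yield $\mathrm E_\mu(f-f_{K_0})^2\le Cm\mathcal E$. ■

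For the initial distribution $\lambda$ of a type, take a uniform color and an independent level. Level $H$ has probability $1/q$, each level $0<j<H$ has probability $8^{-j}$, and level zero has the remaining probability. We also write $\lambda$ for products of this law. Let $E$ be the event that $\theta_V$ clashes or has a level of at least $2H/3$.

**Lemma 3** *We have $p(E)\le C4^{-H}$ and, for every $D\subset V$,*
$$\sum_\theta\frac{\{p(\theta_D)\lambda(\theta_{V\setminus D})\}^2}{p(\theta)}\le C\delta^{-d-1}(1+9^H/q^2).\tag{8}$$

**Proof:** Lemma 1 gives $p(\xi_v=j)\le C8^{-j}$. At most $Cq^{d-1}$ colorings clash, so (6) bounds the probability of a clash by $C8^{-H}$. This proves the first assertion.

Write $\nu(\theta)=p(\theta_D)\lambda(\theta_{V\setminus D})$. There are at most $q^d(K+1)^d$ regular configurations with largest level $K$, and each has
$$p(\theta)\ge cq^{-d}8^{-K}\delta^d(K+1)^{-2d}.$$
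Whether the largest level occurs in $D$ or outside it, $\nu(\theta)\le Cq^{-d}8^{-K}$ if $K<H$, and $\nu(\theta)\le Cq^{-d-1}$ if $K=H$. The regular configurations thus contribute at most
$$C\delta^{-d}\Big\{\sum_{K<H}(K+1)^{3d}8^{-K}+(H+1)^{3d}8^H/q^2\Big\}.$$

There are at most $Cq^{d-1}(H+1)^d$ clashing configurations. Each has $\nu(\theta)\le Cq^{-d}$ and $p(\theta)\ge c\delta^{d+1}8^{-H}q^{1-d}(H+1)^{-2d}$. They contribute at most $C\delta^{-d-1}(H+1)^{3d}8^H/q^2$. Since $(H+1)^{3d}8^H\le C9^H$, we obtain (8). ■

To *run a schedule on $p$*, generate the types of its values in order, using $\lambda$ for the starts and the conditionals of $p$ for the draws.

**Theorem 3** *There is a constant $c_*>0$, depending only on $d$, such that any schedule with margin at most $c_*mH$, when run on $p$, satisfies*
$$\Pr(\text{output}\in E)\ge\frac cq\,e^{-C\delta mH}.$$

**Proof:** *Faults are detected.* By Lemma 1(c), any two distinct values have the same color with probability at most $1/(2d)$. Suppose that $u$ and $u'$ are unmatched, with $u$ the later. Then $u'$ is not an input of the call producing $u$. With probability at least $1/2$, its color is absent from those inputs, and in that event $u$ receives this color with probability at least $c/q$. Thus two unmatched values clash with probability at least $c/q$.

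This proves the theorem for margin zero. With Lemma 1(b) and the definition of $\lambda$, it also shows that
$$\Pr(\xi_u=H)\ge c/q\quad\text{for every value }u\text{ produced by a fault}.\tag{9}$$

*A backward walk reaches a fault quickly.* Let the margin be $L\ge1$. Take a lineage $u_1,\dots,u_L$ whose last value is produced by a fault $\gamma$. None of its other values is produced by a fault. Call a value *old* if it was produced before $\gamma$.

Start a random walk at $u_1$. It stops when its current value was produced by a fault. Otherwise it moves to a uniformly chosen non-old input of the call that produced its current value. We claim that every call from which the walk moves has some $u_i$ as an input, and that all its old inputs are inputs of $\gamma$.

The first such call has $u_2$ as an input. Suppose that a call that is not a fault has $u_i$ as an input, and let $u$ be any of its inputs. Then $u$ equals or is matched with $u_i$. If $u$ was produced before $u_i$ and $i<L$, then $u$ is an input of the call that produced $u_i$, so it equals or is matched with $u_{i+1}$. Repeating this argument gives an index $j\ge i$ such that $u$ equals or is matched with $u_j$, and either $j=L$ or $u$ was not produced before $u_j$.

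If $u$ is old, then $j=L$ and $u$ is an input of $\gamma$. If $u$ is not old, then the call producing $u$ either has $u_j$ as an input or also produces $u_j$. In the latter case it is a fault or has $u_{j+1}$ as an input. This proves the claim by induction.

The same argument shows that the largest index $i$ with $u_i$ an input of the current call never decreases. With probability at least $1/d$ the walk moves to this $u_i$, and then either the index increases or the walk stops. The number $R$ of moves therefore satisfies $\mathrm ER\le dL$.

*Levels are inherited along the walk.* This part adapts the duality between the voter model and random walks (Holley and Liggett, 1975). Let $F$ be the random set of levels of the inputs of $\gamma$, and put
$$\psi(j)=j-|\{j'\in F:j'<j\}|.$$
Then $j-d\le\psi(j)\le j$, and $\psi(j+1)-\psi(j)$ is zero if $j\in F$ and one otherwise.

Let $u$ be a value from which the walk can move, and let $I$ be the set of non-old inputs of its call. Condition on all types generated before this call. They determine $\psi$. We claim that, with $\eta=C/m$, $\eta'=C\delta$, and any integer $t$,
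$$\Pr\{\psi(\xi_u)\ge t\mid\text{past}\}\ge\frac{1-\eta'}{|I|}\sum_{u'\in I}\Big[(1-\eta)\mathbf 1\{\psi(\xi_{u'})\ge t\}+\eta\mathbf 1\{\psi(\xi_{u'})\ge t+1\}\Big].\tag{10}$$

If the inputs clash, this follows from Lemma 1(b). Suppose instead that they are regular, with parameters $K,a,b$. If $\psi(K)<t$, the right side vanishes, so assume that $\psi(K)\ge t$. If $K=0$ or $\psi(K-1)\ge t$, the left side is at least $1-\eta'$ by Lemma 1(a).

The remaining case is $\psi(K)=t$ and $\psi(K-1)=t-1$. Here $K-1\notin F$. Since the levels of old inputs lie in $F$, all $b$ inputs of level $K-1$ belong to $I$. The proportion of $I$ at level $K$ is thus at most $a/(a+b)$. The right side of (10) is at most $(1-\eta)a/(a+b)$, and Lemma 1(a) again proves the claim.

Take expectations in (10), iterate along the walk, and use (9) where the walk stops. With $t=\lceil2H/3\rceil$ we have $t+H/4\le H-d\le\psi(H)$, and so
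$$\Pr(\xi_{u_1}\ge t)\ge\frac cq\,\mathrm E\big[(1-\eta')^R\,\mathbf 1\{G\le H/4\}\big],$$
where $G$ is binomial $(R,\eta)$ given the walk. Markov's inequality gives $\Pr(R>4dL)\le1/4$. It also gives $\Pr(G>H/4)\le4\eta dL/H\le1/4$, provided that $c_*$ is small enough. The expectation is then at least $(1-\eta')^{4dL}/2\ge e^{-C\delta mH}/2$. ■

**4.4 Arbitrary Algorithms.** To pass from schedules to algorithms, we hide the types behind a random coding. This device is familiar from lower bounds for generic algorithms in cryptography (Shoup, 1997).

**Proof of Theorem 1(b) and (c):** Choose
$$m=\lfloor c\tau\rfloor,\qquad q=\lceil\varepsilon^{-1/2}\rceil,\qquad H=\lfloor\log_3(q\kappa^{1/4})\rfloor,\qquad\delta=\kappa^{-1/(4d+4)}.$$
For suitable constants in Theorem 1, these satisfy the requirements of Section 4.3. Moreover, $L=\lfloor c_*mH\rfloor$ is at least $\max(cT,2^d)$.

Divide $[0,1)$ into $M$ equal cells, where $M\lambda(\theta)$ is an integer for every type $\theta$. A *coding* assigns, separately for each component, each type $\theta$ to exactly $M\lambda(\theta)$ cells. It defines a target $\pi$: draw the types from $p$, and then draw each $X_v$ uniformly from the cells of type $\theta_v$.

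Under $\pi$, each $X_v$ is equivalent to $\theta_v$ together with an independent uniform variable. By Lemma 2 and tensorization of variance, (3) holds with constant $Cm+1\le\tau$. The integral in (4) equals the sum in (8), which is at most $C\kappa^{1/4}(1+\kappa^{1/2})\le\kappa$. Every coding therefore gives a member of $\mathcal P(\tau,\kappa)$.

Given an $\varepsilon$-accurate algorithm, we compare two experiments. In the *real* experiment, the algorithm runs on the target given by a uniformly random coding. The types of its output lie in $E$ with probability at most $p(E)+\varepsilon$.

In the *ideal* experiment, the algorithm runs on the uniform target, and we record a schedule. Each answer creates new values, which are attached to the cells containing its coordinates and replace any values already attached there. When a query or the final output names a point, it uses the value attached to that point's cell. If there is none, we first create one by inserting a start. The recorded schedule is then run on $p$, independently of everything else.

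Fix $n_0$, and follow both experiments for at most $n_0$ draws. In the real experiment, disclose the type of each cell to the analysis when the cell first appears. The number of disclosed cells is bounded independently of $M$, and given the past, the coding is uniform among those consistent with the disclosures. Hence, as $M\to\infty$:

- A new cell named by the algorithm has a type whose law is within $o(1)$ of $\lambda$.
- An answer has types drawn exactly from $p(\theta_A|\theta_B)$. Given these types, its coordinates are within $o(1)$ in total variation of independent uniform points, and they fall in undisclosed cells with probability $1-o(1)$.

Up to these errors, the two experiments have the same transition rules. They can thus be coupled to agree for $n_0$ draws, and on any output produced by then, with probability $1-o(1)$. The number of draws in the ideal experiment is almost surely finite, and its law does not depend on $M$. Letting $n_0$ grow, we conclude that the ideal output lies in $E$ with probability at most $p(E)+\varepsilon+o(1)$.

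Suppose that, for arbitrarily large $M$, the recorded schedule has margin at most $L$ with probability at least $1/2$. Since $\delta m\le\sqrt\delta$ and $\kappa$ is large,
$$C\delta mH\le C\kappa^{-1/(8d+8)}(\log q+\log\kappa)\le1+\tfrac14\log q.$$
Theorem 3, Lemma 3, and the inequality $4>3^{5/4}$ then give
$$cq^{-5/4}\le p(E)+\varepsilon\le Cq^{-5/4}\kappa^{-1/4}+\varepsilon.$$
For large $\kappa$ this forces $\varepsilon\ge c\varepsilon^{5/8}$, which is false for small $\varepsilon$.

Hence, for large $M$, the margin exceeds $L$ with probability greater than $1/2$. By Theorem 2 this is impossible if $h=\infty$. If $h<\infty$, Theorem 2 shows that with this probability the algorithm makes at least $cL^h\ge cT^h$ draws on the uniform target. ■

## 5 Concluding Remarks

The orderings of van Dyk and Park (2008) were introduced as a way to preserve a stationary distribution. Applied recursively, they also give an optimal way to use any menu of conditional draws. The costs of the nested loops multiply, and in the worst case no algorithm avoids this. For the menu of full conditionals, the result says that the ordinary Gibbs sampler is itself minimax optimal up to a constant, in all three of $\tau$, $\kappa$, and $\varepsilon$.

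The height can guide the derivation of new conditionals. Adding an item to the menu improves the worst-case order of the cost exactly when it lowers the height, and this can be checked before any integral is attempted.

Theorem 1 concerns a fixed number of components, and we have not optimized its dependence on that number. Its lower bound concerns algorithms that use conditional draws and must work throughout $\mathcal P(\tau,\kappa)$. It does not exclude gains from density evaluations, as in Metropolis–Hastings steps, from smoothness, as in ordered overrelaxation (Neal, 1998), or from known conditional independence. Any improvement on $T^h$ must use some additional information about the target.
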